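# Limits of Efficiently Computable Almost EFX in Multi-Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small $k$ can be if an allocation that is envy-free up to any $k$ goods (EFkX) must be found efficiently. Kakatelis, Lianeas, Sgouritsa and Sotiriou (2026) achieve $k=2\mu$ in polynomial time for monotone valuations on multi-hypergraphs of girth at least 3 and multiplicity $\mu$. We show that the linear dependence on $\mu$ is necessary: polynomially many value queries cannot guarantee $k\le(\frac12-\varepsilon)\mu$.

This follows from a sharp threshold for $n$ agents and $m$ goods. An even split of the goods achieves $k=\lceil m/n\rceil$ without any query. For fixed $n\ge2$ and $\varepsilon>0$, achieving $k\le(1-\varepsilon)m/n$ requires $2^{\Omega(m)}$ value queries, even for randomized algorithms and identical subadditive valuations. The same task is PLS-hard when the valuation is given by a circuit. Both bounds persist when $u$ goods may stay unallocated, provided that $k+u\le(1-\varepsilon)m/n$. For two agents this trade-off is asymptotically exact.

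## 1 Introduction

Indivisible goods cannot always be divided without envy, and much of discrete fair division asks how little has to be conceded. If envy may be excused by deleting one suitably chosen good, a fair allocation can be computed in polynomial time for all monotone valuations [20]. Envy-freeness up to any good (EFX) [7, 14] requires that deleting *any* good suffices. This can be unattainable, already for three submodular agents [3].

One response is to weaken the notion. In an EFkX allocation [4], envy must disappear once any $k$ goods are deleted from the envied bundle. Another is to restrict the instance. In the model of Christodoulou et al. [9], agents are vertices, goods are edges, and an agent cares only about her incident edges.

Kakatelis et al. [18] combine the two. For monotone valuations on hypergraphs of girth at least 3, they compute an EF2X allocation in polynomial time. If each edge may appear up to $\mu$ times, they treat parallel goods as a unit and obtain EF$(2\mu)$X in polynomial time [18, Corollary 1]. For $\mu=2$ and additive valuations they improve this to EF3X.

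Treating parallel goods as a unit ignores everything the valuations say about subsets of that unit. One might therefore hope that a finer algorithm achieves a constant $k$, or at least $k=o(\mu)$. We show that no efficient algorithm does.

### 1.1 Our Contribution

Our hard instances have a single edge, whose $n$ endpoints have the same subadditive valuation. Complete EFX allocations exist in such instances [22], so the obstruction is purely computational.

In Section 3 we determine the threshold for value queries (Theorem 1). For fixed $n$ and $\varepsilon$, an EFkX allocation with $k\le(1-\varepsilon)m/n$ takes exponentially many queries to find. Thus no efficient algorithm improves by a constant factor on dividing the goods evenly without looking at the valuations. Leaving $u$ goods unallocated does not help while $k+u\le(1-\varepsilon)m/n$. For two agents, $O(m^2)$ queries suffice as soon as $k+u\ge\lceil m/2\rceil$ (Proposition 1).

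Taking $n=2$ shows that the bound $2\mu$ of [18] is optimal up to a factor of $4+o(1)$ as $\mu$ grows (Corollary 1). The query lower bound also holds for submodular valuations with unrestricted numerical precision, and for every multiplicative approximation of EFkX under general monotone valuations (Corollary 2).

In Section 4 we turn to subadditive valuations given by circuits and prove PLS-hardness in the same range of $k$ and $u$ (Theorem 2). In particular, computing an EF2X allocation is PLS-hard for two identical subadditive agents.

These results concern growing multiplicity. They do not settle the cases $\mu=1,2$, and they do not apply to additive valuations.

### 1.2 Related Work

**Complexity of EFX.** The closest results concern $k=1$ and $u=0$. Plaut and Roughgarden [22] proved that EFX requires exponentially many value queries for two identical submodular agents. Goldberg, Høgh and Hollender [13] proved PLS-completeness in that setting. Both reduce from local search on a Kneser graph. In this reduction, value is determined by size apart from a small perturbation on one middle layer. A split into nearly equal parts is therefore already EF2X, and discarding one good makes it EFX. We are not aware of an earlier superpolynomial query lower bound for finding an unrestricted EFkX allocation with $k\ge2$.

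**EFkX and Charity.** For cancelable valuations, Ashuri, Gkatzelis and Sgouritsa [6] showed that EF2X allocations exist for four agents and can be computed in polynomial time for three. Theorem 1 shows that the latter result cannot extend to subadditive valuations in the query model. Chaudhury et al. [8] showed that EFX is attainable for monotone valuations with fewer than $n$ unallocated goods. By Theorem 1, for fixed $n$, finding such an allocation takes exponentially many queries even when a small constant fraction of the goods may be discarded.

**Multigraphs and Hypergraphs.** The existence of EF2X allocations when two agents share at most one good is due to Kaviani, Seddighin and Shahrezaei [19]. Exact EFX allocations exist on simple hypergraphs of girth at least 4 [21], and on multigraphs with cancelable valuations [2].

**Techniques.** Hiding a random path from a query algorithm goes back to Aldous [5]; see also Aaronson [1]. Hiding a random set from value queries by concentration is also standard [10, 12]. Error-correcting codes were used to embed paths in hardness proofs by Rubinstein [23]. Our new ingredient is a valuation under which every EFkX allocation must reveal the end of the path, even when $k$ is almost the average size of a bundle.

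## 2 Preliminaries

An instance has a set $N$ of $n\ge2$ agents, a set $M$ of $m$ goods, and a valuation $v_i:2^M\to\mathbb R_{\ge0}$ for each agent.

**Types of Valuations.** All valuations are monotone and satisfy $v(\emptyset)=0$. A valuation is *subadditive* if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$. It is *submodular* if $v(S\cup\{g\})-v(S)\ge v(T\cup\{g\})-v(T)$ whenever $S\subseteq T$ and $g\notin T$. A *value query* returns $v_i(S)$ for a chosen agent $i$ and set $S$.

**Types of Allocations.** An allocation is a tuple $\mathbf X=(X_1,\dots,X_n)$ of disjoint bundles. It is *complete* if the bundles cover $M$. For $k\ge1$ and $0<\alpha\le1$, it is *$\alpha$-EFkX* if

$$v_i(X_i)\ge\alpha\, v_i(X_j\setminus K)\qquad\text{for all } i,j\in N \text{ and } K\subseteq X_j \text{ with } |K|=k.$$

We write EFkX when $\alpha=1$. A *$(k,u)$-allocation* is an EFkX allocation that leaves at most $u\ge0$ goods unallocated. A complete EFX allocation is a $(k,u)$-allocation for all $k$ and $u$.

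**The Multi-hypergraph Setting.** Agents are vertices and goods are edges. A good has zero marginal value for agents outside its edge. The *multiplicity* $\mu$ is the largest number of goods on the same edge. The *girth* is the length of a shortest cycle after parallel edges have been merged. Every instance is thus a multi-hypergraph instance with one edge, multiplicity $m$ and infinite girth.

The following consequence of monotonicity is the only way in which our lower bounds use EFkX.

**Observation 1.** *If $\mathbf X$ is EFkX, $S\subseteq X_j$ and $v_i(S)>v_i(X_i)$, then $|X_j|<|S|+k$.*

We also record the upper bounds that we will match.

**Proposition 1.** *For monotone valuations:*

1. *If $k\ge\lceil m/n\rceil$, a complete EFkX allocation can be found without queries.*
2. *If $n=2$ and $k+u\ge\lceil m/2\rceil$, a $(k,u)$-allocation can be found with $O(m^2)$ queries.*

*Proof.* For the first claim, give every agent at most $\lceil m/n\rceil$ goods.

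For the second, split $M$ into two parts of size at most $\lceil m/2\rceil$. Either the parts can be assigned without envy, or both agents strictly prefer the same part $B$ to the other part $A$. In the latter case, while $|B|>k$ and some agent strictly prefers some $B\setminus\{g\}$ to $A$, discard $g$ from $B$. At most $u$ goods are discarded.

Give the final $B$ to an agent who strictly prefers it to $A$, and give $A$ to the other agent. Either $|B|\le k$, or deleting any good from $B$ removes all envy. ∎

## 3 Lower Bounds for Value Queries

### 3.1 Results and roadmap

**Theorem 1.** *Let $n\ge2$, $0<\varepsilon<1$, $k\ge1$ and $u\ge0$ satisfy $k+u\le(1-\varepsilon)m/n$. For every $q$ there is a distribution over integer-valued subadditive valuations $v$ on $m$ goods with the following property. If all $n$ agents have valuation $v$, any randomized algorithm making at most $q$ value queries outputs a $(k,u)$-allocation with probability at most*

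$$2m(q+n)^2\exp\!\left(-\frac{\varepsilon^5m}{2^{15}n^4}\right).$$

For fixed $n$ and $\varepsilon$, constant success probability therefore requires $2^{\Omega(m)}$ queries. For fixed $n$, the bound is superpolynomial even when $\varepsilon=m^{-1/5}\log m$. Setting $m=\mu$ and $u=0$ gives the consequence for multi-hypergraphs.

**Corollary 1.** *Fix $n\ge2$ and $\varepsilon>0$. Consider subadditive instances on one edge with $n$ endpoints and multiplicity $\mu$. Finding a complete EFkX allocation with constant probability takes $2^{\Omega(\mu)}$ queries if $k\le(1-\varepsilon)\mu/n$, and no queries if $k\ge\lceil\mu/n\rceil$. In particular, no algorithm making polynomially many queries guarantees $k\le(\frac12-\varepsilon)\mu$ on all multi-hypergraphs of girth at least 3.*

**Proof Roadmap.** We hide a long sequence of partitions of the goods into equal blocks, each partition nearly the same as the one before. Sets noticeably larger than $m/n$ are *heavy*. They receive the top level of value and reveal nothing about the sequence. Any other set is valued by the last partition in which it holds an unusually large share of some block. Since blocks are small, a small subset accounts for this value (Step 1).

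In a $(k,u)$-allocation, all bundles except the least valuable one turn out to be heavy. The least valuable bundle takes at least its share of one block, so some heavy bundle must make up its size in another block. This surplus survives in the next partition. It gives the heavy bundle a small subset that beats the least valuable bundle, unless the sequence has ended (Step 2). Finally, when the sequence is random, a query is very unlikely to reveal anything far ahead (Step 3).

### 3.2 Step 1: A valuation that follows a trail

If $m<128n^2/\varepsilon^2$, the bound in Theorem 1 exceeds 1. We therefore assume $m\ge128n^2/\varepsilon^2$. Choose a prime $r$ with $4/\varepsilon\le r\le8/\varepsilon$, and put

$$a=\left\lfloor\frac m{nr}\right\rfloor,\qquad d=\left\lfloor\frac{\varepsilon a}{4n}\right\rfloor,\qquad b=na,\qquad m_0=rb.$$

**Lemma 1.** *We have $a\ge\varepsilon m/(16n)$ and $d\ge\varepsilon a/(8n)\ge1$. Moreover, $k+u\le(1-\varepsilon)m/n$ implies*

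$$k+u\le ra-a-nrd.\tag{1}$$

*Proof.* We have $m/(nr)\ge\varepsilon m/(8n)\ge16n/\varepsilon$. Rounding down loses at most a factor of 2, so $a\ge\varepsilon m/(16n)\ge8n/\varepsilon$. Hence $\varepsilon a/(4n)\ge2$, which gives the bounds on $d$.

Each of $a$ and $nrd$ is at most $\varepsilon m/(4n)$. Also $ra\ge m/n-r$, and $r\le8/\varepsilon\le\varepsilon m/(2n)$. Together these give (1). ∎

We define the valuation on $m_0$ goods and give the remaining $m-m_0$ goods zero marginal value. Deleting these dummy goods from a $(k,u)$-allocation leaves a $(k,u)$-allocation of the other goods, so we ignore them from now on.

**Blocks.** Identify the goods with $\{0,\dots,b-1\}\times\mathbb Z_r$. Each word $w\in\mathbb Z_r^b$ partitions them into $r$ blocks of size $b$:

$$D_c(w)=\{(i,w_i+c):0\le i<b\},\qquad c\in\mathbb Z_r.$$

The *load* of a set $S$ on $w$ is $\max_c|S\cap D_c(w)|$. Changing one coordinate of $w$ changes the load by at most 1.

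**Light and Heavy Sets.** Put

$$\theta=a+d,\qquad L=r\theta-d=a+(r-1)\theta.$$

A set is *light* if it has at most $L$ goods, and *heavy* otherwise. A set *hits* $w$ if its load on $w$ is at least $\theta$. By (1),

$$k+\theta\le ra\le L.\tag{2}$$

**Trail Systems.** A trail system is a finite set of nodes, with a start node $y_0$ and some nodes marked as *terminal*, that has the following properties.

> 1. Every node $y$ has a word $w(y)\in\mathbb Z_r^b$ and a rank $\rho(y)\in\{2,\dots,R\}$, for some integer $R$.
> 2. Every non-terminal node $y$ has a successor $y^+$ with $\rho(y^+)>\rho(y)$.
> 3. The words $w(y)$ and $w(y^+)$ differ in at most one coordinate.

A set hits a node if it hits the node's word. The *level* of a set $S$ is

$$\lambda(S)=\begin{cases}
R+1&\text{if $S$ is heavy},\\
\max\{\rho(y):S\text{ hits }y\}&\text{if $S$ is light and hits some node},\\
1&\text{if $S$ is light, hits no node, and has load at least $a$ on $w(y_0)$},\\
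0&\text{otherwise.}
\end{cases}$$

Number the goods $1,\dots,m_0$, and let $\operatorname{top}(S)$ be the largest number in $S$. The valuation of the trail system is given by $v(\emptyset)=0$ and

$$v(S)=m_0(R+2)+m_0\lambda(S)+\operatorname{top}(S)\qquad(S\ne\emptyset).$$

**Lemma 2.** *The valuation $v$ is monotone and subadditive, and has the following properties.*

- *(a) If $\lambda(S)>\lambda(T)$, then $v(S)>v(T)$.*
- *(b) Two disjoint sets that are not both empty have different values.*
- *(c) Every light set has a subset of at most $\theta+1$ goods with the same value.*

*Proof.* Both $\lambda$ and $\operatorname{top}$ are monotone, so $v$ is monotone. All nonempty sets have value between $m_0(R+2)$ and $2m_0(R+2)$, so $v$ is subadditive.

On nonempty sets, $v$ orders the pairs $(\lambda(S),\operatorname{top}(S))$ lexicographically. This gives (a) and (b).

The level of a light set is witnessed by $\theta$ goods of one block, by $a$ goods of one block, or by the empty set. Adding the top good to this witness gives (c). ∎

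### 3.3 Step 2: Every fair allocation reaches a terminal node

**Lemma 3.** *Suppose that (1) holds and all agents have the valuation of a trail system. In every $(k,u)$-allocation, some light bundle hits a terminal node.*

*Proof.* Let $X_z$ be a bundle of minimum value. Since $nL\ge nra=m_0$, some bundle is light. By Lemma 2(a), $X_z$ is light. Suppose that it hits no terminal node.

If $\lambda(X_z)\ge2$, let $y$ be a node of rank $\lambda(X_z)$ that $X_z$ hits, and put $w=w(y)$. This node is not terminal. If $\lambda(X_z)\le1$, put $w=w(y_0)$. We establish three claims.

*Claim 1: Every heavy bundle has load at most $\theta$ on $w$.*

Suppose that a heavy bundle $X_j$ has load at least $\theta+1$ on $w$. If $\lambda(X_z)\ge2$, then $X_j$ hits $y^+$ by Property 3. If $\lambda(X_z)\le1$, then $X_j$ hits $y_0$. In either case, $X_j$ contains a set of $\theta$ goods whose level exceeds $\lambda(X_z)$. Since $|X_j|>L\ge k+\theta$, this contradicts Observation 1.

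*Claim 2: Every bundle other than $X_z$ is heavy.*

Every bundle has at most $r\theta$ goods: heavy bundles by Claim 1, and light bundles because $L\le r\theta$.

Suppose that $X_j$ is light for some $j\ne z$. If $X_j$ is nonempty, then $v(X_j)>v(X_z)$ by Lemma 2(b). Lemma 2(c) and Observation 1 then give $|X_j|\le k+\theta$. This bound also holds if $X_j$ is empty. The number of allocated goods is therefore at most

$$(n-1)r\theta+k+\theta=m_0-ra+(n-1)rd+k+a+d\le m_0-u-(r-1)d,$$

where the inequality is (1). More than $u$ goods are then unallocated, a contradiction.

*Claim 3: The bundle $X_z$ has load at least $a$ on $w$.*

If $\lambda(X_z)\ge1$, this follows from the choice of $w$. Suppose that $\lambda(X_z)=0$. By Claim 2 there is a heavy bundle. It has more than $ra$ goods, so it contains $a$ goods from one block of $w(y_0)$. These goods form a set of level at least 1. By (2), this again contradicts Observation 1.

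To finish, use Claim 3 to choose a block $D$ of $w$ with $|X_z\cap D|\ge a$. The other $n-1$ bundles together hold at most $b-a=(n-1)a$ goods of $D$. One of them, say $X_j$, holds at most $a$. By Claims 1 and 2, $X_j$ is heavy and holds at most $\theta$ goods of each other block. But then

$$|X_j|\le a+(r-1)\theta=L,$$

so $X_j$ is light, a contradiction. ∎

### 3.4 Step 3: Hiding the trail

Put $\gamma=2d^2/(r^2b)$. By Lemma 1 and $r\le8/\varepsilon$,

$$\gamma\ge\frac{\varepsilon^2a}{32n^3r^2}\ge\frac{\varepsilon^5m}{2^{15}n^4}.\tag{3}$$

**Lemma 4.** *A fixed light set hits a uniformly random word with probability at most $re^{-\gamma}$.*

*Proof.* Let $S$ be light and fix $c$. The number $|S\cap D_c(w)|$ is a sum of $b$ independent indicators, one for each coordinate of $w$. Its mean is $|S|/r\le\theta-d/r$. By Hoeffding's inequality, it reaches $\theta$ with probability at most $\exp(-2(d/r)^2/b)=e^{-\gamma}$. A union bound over $c$ completes the proof. ∎

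*Proof of Theorem 1.* Put $Q=q+n$ and $T=Qb+1$. Choose $x_0,\dots,x_{T+b-1}$ independently and uniformly from $\mathbb Z_r$.

The nodes of our trail system are $0,\dots,T$. The start node is $0$, the only terminal node is $T$, and the successor of $t<T$ is $t+1$. Node $t$ has rank $t+2$, and $R=T+2$. Coordinate $i$ of $w(t)$ is $x_s$, where $s$ is the unique index with

$$t\le s<t+b\qquad\text{and}\qquad s\equiv i\pmod b.$$

The words $w(t)$ and $w(t+1)$ can differ only in coordinate $t\bmod b$, so this is a trail system. Let $v$ be its valuation.

Define $v^{(\tau)}$ in the same way as $v$, with the same $R$, but using only the nodes $t\le\tau$. This valuation depends only on $x_0,\dots,x_{\tau+b-1}$. It agrees with $v$ on a set $S$ unless $S$ is light and hits a node $t>\tau$.

It suffices to consider a deterministic algorithm. We may assume that, whatever answers it receives, it makes exactly $q$ queries and outputs an allocation. Treat its $n$ output bundles as $n$ further queries.

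Consider a modified run in which the $j$-th query $S_j$ is answered by $v^{(jb)}$. Call this run *bad* if, for some $j\le Q$, the set $S_j$ is light and hits a node $t>jb$.

The set $S_j$ is determined by the earlier answers, and hence by $x_0,\dots,x_{jb-1}$. Every word $w(t)$ with $t>jb$ is uniform and independent of these symbols. By Lemma 4 and a union bound over $j$ and $t$,

$$\Pr[\text{the modified run is bad}]\le QTr\,e^{-\gamma}\le2mQ^2e^{-\gamma}.$$

If the modified run is not bad, all its answers agree with $v$. By induction on $j$, it coincides with the real run. Since $T>Qb$, no output bundle is then a light set that hits $T$. By Lemma 3, the output is not a $(k,u)$-allocation. The theorem follows from (3). ∎

### 3.5 Submodular valuations and multiplicative approximations

The proof uses only comparisons between sets, so we may rescale the valuation. That such comparisons can be realized by submodular valuations was shown by Akrami et al. [3]. We include a short argument for the case we need.

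**Corollary 2.** *The probability bound of Theorem 1 also holds in each of the following settings.*

1. *The common valuation is submodular, with no restriction on the precision of its values.*
2. *The common valuation is monotone, and for a given $\alpha\in(0,1]$ the output need only be $\alpha$-EFkX with at most $u$ unallocated goods.*

*Proof.* Let $v$ be a valuation from Theorem 1. For the first setting, put

$$\sigma(S)=(m+1)v(S)+|S|,\qquad v'(S)=1-2^{-\sigma(S)}.$$

The function $\sigma$ is integer-valued and strictly increasing under inclusion. For $S\subsetneq T$ and $g\notin T$, we thus have

$$v'(T\cup\{g\})-v'(T)<2^{-\sigma(T)}\le2^{-\sigma(S)-1}\le v'(S\cup\{g\})-v'(S).$$

Hence $v'$ is submodular. Also, $v(S)>v(T)$ implies $v'(S)>v'(T)$, so an EFkX allocation for $v'$ is EFkX for $v$.

For the second setting, put $v''(S)=\beta^{v(S)}-1$ with $\beta>1/\alpha$. Since $v$ is integer-valued, $v(S)>v(T)$ implies $\alpha v''(S)>v''(T)$. An $\alpha$-EFkX allocation for $v''$ is therefore EFkX for $v$.

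In both settings, one query to $v$ answers a query to the new valuation. ∎

The rescaled values can need exponentially many bits, so Corollary 2 is a statement about queries only.

## 4 Lower Bounds for Succinct Valuations

### 4.1 Results and roadmap

A query lower bound leaves open whether an algorithm could benefit from seeing a program for the valuation. The next theorem rules this out unless every problem in PLS can be solved in polynomial time.

We reduce from FLIP, which is PLS-complete [17]. Its input is a circuit computing $f:\{0,1\}^\ell\to\{0,\dots,2^p-1\}$. The task is to find a *local optimum*, that is, a string at which no single bit flip increases $f$.

**Theorem 2.** *Fix $n\ge2$ and a rational $\varepsilon\in(0,1)$. Given a FLIP instance, one can construct in polynomial time a circuit computing an integer-valued subadditive valuation $v$ on $m$ goods with the following property. Whenever $k+u\le(1-\varepsilon)m/n$, every $(k,u)$-allocation for $n$ agents with valuation $v$ yields a local optimum in polynomial time. Consequently, finding such an allocation is PLS-hard.*

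Conversely, finding a complete EFX allocation for identical valuations lies in PLS [13]. For identical subadditive valuations given by circuits, the relaxed problem is therefore as hard as exact EFX, and no harder.

**Proof Roadmap.** We build a trail system whose terminal nodes are the local optima of $f$ (Step 1). Lemma 3 then applies unchanged. The remaining difficulty is to evaluate the valuation, because the level of a set is a maximum over exponentially many nodes. We choose the words from a list-decodable code, which lets us enumerate all nodes that a light set hits (Step 2).

We use the following result of Guruswami and Sudan.

**Fact 1** ([15]; see also [16])**.** *Fix a prime $r$ and $\eta>0$. For every $\ell$ there is a polynomial-time computable code $C:\{0,1\}^\ell\to\mathbb Z_r^{b_0}$, with $b_0=\operatorname{poly}(\ell)$, that has the following property. Given a word in $\mathbb Z_r^{b_0}$, one can list in polynomial time all $y$ such that $C(y)$ agrees with it in at least a $1/r+\eta$ fraction of the coordinates.*

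Repeating each codeword a constant number of times preserves this property. A word that has the required agreement with a repeated codeword has it with at least one of the copies, and we can decode each copy.

### 4.2 Step 1: A trail system for local search

Choose $r$ as in Section 3.2, and apply Fact 1 with $\eta=\varepsilon/(16n^2r^2)$. Put $a=\lceil128n/\varepsilon^2\rceil\,b_0$ and $m=nra$. Then $m\ge128n^2/\varepsilon^2$, and we define $b,d,\theta,L$ as before. By repetition, we may assume that $C$ has length $b=na$. Lemma 1 gives

$$\frac d{2r^2}\ge\eta b.\tag{4}$$

For a string $y$ that is not a local optimum, let $s(y)$ be obtained by the first bit flip that increases $f$. The nodes are as follows.

- Each local optimum $y$ gives a terminal node $(y,0)$ with word $C(y)$.
- Each other string $y$ gives nodes $(y,0),\dots,(y,b-1)$. The word of $(y,j)$ agrees with $C(s(y))$ in its first $j$ coordinates and with $C(y)$ in the rest. Its successor is $(y,j+1)$ if $j<b-1$, and $(s(y),0)$ if $j=b-1$.

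The start node is $(0^\ell,0)$. The rank of $(y,j)$ is $2+bf(y)+j$, and $R=2+b2^p$. Passing to a successor increases the rank and changes at most one coordinate of the word. Hence this is a trail system.

### 4.3 Step 2: Complexity of evaluating the valuation

**Lemma 5.** *Given a light set $S$, all nodes hit by $S$ can be listed in polynomial time.*

*Proof.* Write $S_i=\{h\in\mathbb Z_r:(i,h)\in S\}$. Suppose that $S$ hits the node $(y,j)$, whose word is $w$. For some $c\in\mathbb Z_r$,

$$\sum_{i=0}^{b-1}\left(\mathbf 1[w_i+c\in S_i]-\frac{|S_i|}r\right)\ge\theta-\frac Lr=\frac dr.$$

One of the intervals $\{0,\dots,j-1\}$ and $\{j,\dots,b-1\}$ contributes at least $d/(2r)$ to this sum. Call it $I$. On $I$, the word $w$ agrees with a codeword $x=C(y')$, where $y'$ is $y$ or $s(y)$.

For $h\in\mathbb Z_r$, put $I_h=\{i\in I:h\in S_i\}$. The contribution of $I$ equals

$$\sum_{h\in\mathbb Z_r}\ \sum_{i\in I_h}\left(\mathbf 1[x_i=h-c]-\frac1r\right).$$

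By (4), some $h$ has inner sum at least $d/(2r^2)\ge\eta b$. Fix this $h$.

Some symbol $h'$ occurs in $x$ on at least a $1/r$ fraction of the coordinates outside $I_h$. Consider the word that equals $h-c$ on $I_h$ and $h'$ elsewhere. It agrees with $x$ in at least $b/r+\eta b$ coordinates.

Given $S$, this word is determined by $(I,c,h,h')$, so there are at most $2br^3$ possibilities. We list-decode all of them. The string $y'$ appears in one of the lists, and $y$ differs from $y'$ in at most one bit. We thus obtain polynomially many candidates for $y$. For each candidate, we test all its nodes directly. ∎

*Proof of Theorem 2.* Let $v$ be the valuation of the trail system above. By Lemma 2 it is monotone and subadditive, and its values have polynomially many bits.

The level of a heavy set is $R+1$. The level of a light set can be computed from Lemma 5 and its load on the start word. Thus $v$ can be evaluated in polynomial time, and a circuit for it can be constructed in polynomial time.

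Now take a $(k,u)$-allocation with $k+u\le(1-\varepsilon)m/n$. By Lemmas 1 and 3, some light bundle hits a terminal node $(y,0)$. Applying Lemma 5 to each light bundle finds such a node, and $y$ is a local optimum. ∎

## 5 Conclusion

For a fixed number of subadditive agents, the smallest $k$ for which EFkX can be guaranteed with polynomially many queries is $(1-o(1))m/n$. On multi-hypergraphs of girth at least 3, the corresponding value lies between $(\frac12-o(1))\mu$ and the bound $2\mu$ of [18]. The exact constant remains open.

It would also be interesting to know whether EF2X is PLS-hard for submodular valuations whose values have polynomially many bits. Our construction gives this for subadditive valuations, but our submodular rescaling needs more precision.
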